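# Generic Affine Coupling Networks Are Determined by Their Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible neural networks made of affine coupling layers can approximate any diffeomorphism, including each of the many maps that generate a given density. We ask when two such networks compute *exactly* the same map, or generate exactly the same density. We prove that the density of a generic network, restricted to an arbitrarily small open set, cannot be produced with fewer layers. For single-coordinate networks, and for RealNVP and Glow-type networks with equal halves, the density also determines every hidden layer up to an affine map. Competing networks of the same depth may have arbitrary smooth conditioners and arbitrary mixing matrices. If the latent distribution is an unknown generic product, the independent sources are determined up to order, scale and shift, without auxiliary variables. These results hold for almost all weights of sufficiently wide tanh conditioners. We also prove that extra coordinates cannot save a single layer, if the output must not depend on them.

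## 1 Introduction

An affine coupling layer keeps some coordinates fixed and uses them to rescale and shift the others [1, 2]. Teshima et al. [3] proved that compositions of these layers with invertible affine maps approximate all diffeomorphisms of $\mathbb R^d$ in $L^p$ on compact sets. Their motivation includes feature extraction and independent component analysis (ICA), where the learned map is itself the object of interest.

Universality appears to work against these applications. Nonlinear ICA has infinitely many spurious solutions, given for example by triangular maps [4]. These are the very maps that [3] approximates to obtain distributional universality. One might therefore expect a density to say little about the network that generated it, and even less about the hidden layers. However, an approximation theorem does not tell us which networks are exactly equivalent. This paper asks that question.

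We find that affine coupling networks are generically rigid. For the standard architectures, a generic network is the only shallowest network with its density, up to affine changes of coordinates between the layers. The set of networks with this property is still universal.

Two obstacles have to be overcome. First, a competing network has infinitely many parameters, and it need not be close to the true network or depend continuously on it. A local rank computation is therefore insufficient. We linearize the problem by applying a derivation of the field $\mathbb R$ to Taylor coefficients, which requires no continuous dependence. Second, all layers contribute to a single scalar function. We separate their contributions with differential operators that annihilate the unknown functions of one layer at a time.

**Our contributions.**

1. For every split of the coordinates, we show that a generic density determines the minimal depth and the level sets of each layer's conditioning variables, in order (Theorem 1).
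2. For networks that update equal blocks in turn, we identify all hidden layers and the latent variables (Theorem 2). This gives identifiability of nonlinear ICA for generic coupling networks of any depth.
3. We show that padding does not reduce the exact depth of a generic network, and does not make a generic diffeomorphism exactly representable (Theorem 3).

## 2 Preliminary and goal

All functions are $C^\infty$. We fix integers $d\ge2$ and $1\le m\le d-1$. A prime always marks an object belonging to a second network. It never denotes a derivative.

### 2.1 Affine coupling networks

**Layers and networks.** An *affine coupling layer* with *conditioners* $s,t:\mathbb R^{d-m}\to\mathbb R^m$ is the map
$$\Psi(u,v)=\big(u,\ v\odot e^{s(u)}+t(u)\big),\qquad (u,v)\in\mathbb R^{d-m}\times\mathbb R^m,$$
where the product and the exponential act entrywise. A *network of depth $n$* is a composition
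$$g=W_n\circ\Psi_n\circ\cdots\circ W_1\circ\Psi_1\circ W_0,$$
where $\Psi_k$ has conditioners $s_k,t_k$ and the $W_k$ are invertible affine maps. The case $m=1$ is the single-coordinate model of [3].

**Hidden states.** Put
$$L_k=W_{k-1}\circ\cdots\circ W_0,\qquad \Phi_k=L_k^{-1}\circ\Psi_k\circ L_k,\qquad h_k=\Phi_k\circ\cdots\circ\Phi_1,$$
and $h_0=\mathrm{Id}$. Then $g=L_{n+1}\circ h_n$, and $h_k$ is the output of the $k$-th coupling layer up to an affine map. The input of that layer is $(u_k,v_k)=L_k\circ h_{k-1}$. We call $u_k$ its *conditioning variables*.

The map $\Phi_k$ preserves each coset of the *active subspace* $A_k=(DL_k)^{-1}(0\times\mathbb R^m)$ and is affine on it. The tangent spaces of the level sets of $u_k$ are
$$E_k=\ker Du_k=(Dh_{k-1})^{-1}A_k=(Dh_k)^{-1}A_k .$$

**Definition 1 (Mixing conditions).** A network is

- *reduced* if $A_k\ne A_{k+1}$ for all $k<n$;
- *separated* if $A_k\cap A_{k+1}=0$ for all $k<n$;
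- *cyclic* if $d=bm$ for an integer $b$, and any $\min(b,n)$ consecutive active subspaces form a direct sum.

Each condition implies the preceding one, and all three concern only the $W_k$. A network that updates $b$ equal blocks in turn is cyclic. When $m$ divides $d$, so is a network with almost any choice of the $W_k$.

**Densities.** A *model* is a network $g$ together with functions $F_1,\dots,F_d:\mathbb R\to\mathbb R$. Its *log-density* is
$$\ell=\sum_{j=1}^dF_j(g_j)+\sum_{k=1}^n\mathbf 1^\top s_k(u_k).$$
The second sum equals $\log|\det Dg|$ up to a constant. Thus, if $z$ has independent coordinates with densities proportional to $e^{F_j}$, then $g^{-1}(z)$ has density proportional to $e^\ell$.

A model is *Gaussian* if $F_j(z)=-z^2/2$ for all $j$. We call it *free* when the $F_j$ are regarded as further unknown functions. Two models *agree on $U$* if $\ell-\ell'$ is constant on $U$.

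### 2.2 Goal: identifiability of generic models

Some networks cannot be identified. For example, all layers could be the identity. We exclude such coincidences by a condition on finitely many derivatives.

**Definition 2 (Genericity).** For $x\in\mathbb R^d$, let $K_x\subset\mathbb R$ be the field generated by the coordinates of $x$, the coefficients of the $W_k$, and the values of $s_k,e^{s_k},t_k$ at $u_k(x)$.

A Gaussian model is *$r$-generic at $x$* if the partial derivatives of orders $1,\dots,r$ of the components of all $s_k,t_k$ at $u_k(x)$ are algebraically independent over $K_x$. Each multi-index is counted once. For a free model, we add the values $F_j(g_j(x))$ to the field, and the derivatives of $F_j$ of orders $1,\dots,r$ at $g_j(x)$ to the list.

A model of either kind is *$r$-generic* if such points $x$, called *generic points*, are dense.

**Proposition 1 (Generic models are typical).** Fix $r$ and the $W_k$.

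(i) The $r$-generic models of either kind form a residual set in the compact-open $C^\infty$ topology.

(ii) Let the conditioners be networks with one hidden layer of width at least $\binom{d+r}{d}$ and a real-analytic nonpolynomial activation. In the free case, let $F_j(z)+z^2/2$ be such a network as well. Then the model is $r$-generic for Lebesgue-almost all weights.

The proof is in Appendix A.

**Our goal.** Given a generic model of depth $n$, we want to find all models of depth at most $n$, with the same $m$, that agree with it on an open set. We call these *competitors*. No genericity or mixing condition is imposed on a competitor.

## 3 Main results

In Theorems 1 and 2, $r=r(d,n)$ is a computable integer that depends only on the dimension and the depth.

### 3.1 First main result: The density determines the depth

**Theorem 1 (Depth and conditioning variables).** Let $(g,F)$ be a reduced $r$-generic model of depth $n$, Gaussian or free. Suppose that a model $(g',F')$ of depth $n'\le n$ agrees with it on a nonempty open set $U$. Then $n'=n$, and $E'_k=E_k$ on $U$ for every $k$.

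Thus $u'_k$ is locally an invertible function of $u_k$. In particular, the set of exactly representable densities grows with every added layer, even when the conditioners are unrestricted. The proof is in Appendix C.

### 3.2 Second main result: The density determines the layers

**Theorem 2 (Identifiability).** In Theorem 1, assume also that $g$ is cyclic and $U$ is connected.

(A) If both models are Gaussian, then $g'=Og$ on $U$ for an orthogonal matrix $O$.

(B) If $(g,F)$ is a generic free model and $F'$ is arbitrary, then $g'_{\sigma(j)}=a_jg_j+c_j$ on $U$ for a permutation $\sigma$ and constants $a_j\neq0$ and $c_j$.

In both cases there are invertible affine maps $\eta_k$ with $h'_k=\eta_k\circ h_k$ on $U$ for all $k$.

The proof is in Appendix D. Affine ambiguities do occur, since a constant shift or rescaling can be passed from one layer to the next.

Two networks that compute the same map have Gaussian models that agree. Hence part (A) also shows that the input-output map of a generic cyclic network determines all its hidden layers. The table lists the architectures covered.

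| Architecture | Split | Determined by a generic density |
|---|---|---|
| Single-coordinate model [3], almost any mixing | $m=1$ | Depth and all hidden states |
| RealNVP with alternating halves [1] | $m=d/2$ | Depth and all hidden states |
| Glow-type [2], almost any dense mixing | $m=d/2$ | Depth and all hidden states |
| Any reduced network | any $m$ | Depth and the spaces $E_k$ |

**Corollary 1 (Identifiable networks are universal).** For $m=1$ and $1\le p<\infty$, the networks covered by Theorem 2 approximate every $C^2$-diffeomorphism of $\mathbb R^d$ in $L^p$ on compact sets.

*Proof.* By [3, Theorems 1 and 2], single-coordinate networks with one-hidden-layer tanh conditioners have this approximation property. Given one of depth $n$, add neurons with zero output weights until the width is at least $\binom{d+r(d,n)}{d}$. Perturb the $W_k$ to make the network cyclic, and then perturb the weights using Proposition 1. Small perturbations change the map by a uniformly small amount on compact sets. ∎

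**Padding.** The single layer $(x,y)\mapsto(x,y+g(x))$ computes any map $g$ when $y=0$. This requires the extra input to be exactly zero. The situation changes if the answer must be correct for all $y$ in an open set. Let $\pi:\mathbb R^N\to\mathbb R^d$ be the projection onto the first $d$ coordinates. We say that a network $G$ on $\mathbb R^N$, whose layers may have arbitrary splits, *carries* $g$ if $\pi\circ G=g\circ\pi$ on a nonempty open set.

**Theorem 3 (Padding saves no layers).**

(i) For $N\ge d$ there is an integer $r=r(N,n)$ with the following property. If $g$ is separated, has depth $n$, and its Gaussian model is $r$-generic, then every network on $\mathbb R^N$ that carries $g$ has depth at least $n$.

(ii) The diffeomorphisms of $\mathbb R^d$ that are carried by no network, for any $N$, form a residual set in the Whitney $C^\infty$ topology.

The proof is in Appendix E.

## 4 Proof outline

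### 4.1 Differentiating an identity between two networks

A *derivation* of $\mathbb R$ is an additive map $\delta:\mathbb R\to\mathbb R$ with $\delta(ab)=a\,\delta b+b\,\delta a$. We use the following standard result [5, Chapter VIII, §5].

**Fact 1.** Let $\alpha_1,\dots,\alpha_p$ be algebraically independent over a subfield $K\subset\mathbb R$. There is a derivation of $\mathbb R$ that vanishes on $K$ and takes any prescribed real values at the $\alpha_i$.

Let $\delta_xf$ be the formal power series obtained by applying $\delta$ to the Taylor coefficients of $f$ at $x$. In formulas involving $\delta_x$, smooth functions stand for their Taylor series at $x$, and $O(\rho)$ denotes a series with no terms of degree below $\rho$.

The operation $\delta_x$ obeys the product rule and commutes with partial derivatives. Applying it to the expansion $H\circ w=\sum_\alpha H_\alpha\,(w-w(x))^\alpha$ gives
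$$\delta_x(H\circ w)=\dot H(w)+DH(w)\,\delta_xw,\qquad \dot H=\delta_{w(x)}H-DH\cdot\delta(w(x)). \tag{1}$$
Here $\dot H$ is a formal series centered at $w(x)$. So a derivation acts as an infinitesimal change of all the functions in a network, and it preserves every identity between two networks.

**Definition 3.** Let $w,w_1,\dots,w_p$ be submersions from an open set $U\subset\mathbb R^N$ to Euclidean spaces of positive dimension. Let $w_0$ be the map from $U$ to a point.

(a) A function $f$ is *built from $w_1,\dots,w_p$ with size $S$* if there are functions $c_1,\dots,c_S$ on $U$ and indices $j_1,\dots,j_S\in\{0,\dots,p\}$ such that, for every $x\in U$ and every derivation $\delta$,
$$\delta_xf=\sum_{l=1}^Sc_l\,H_l(w_{j_l})$$
for some formal series $H_l$ centered at $w_{j_l}(x)$. Only the $H_l$ may depend on $x$ and $\delta$. For $j_l=0$, the series $H_l$ is a constant.

(b) A function $f$ is *$R$-sensitive to $w$* if the following holds at a dense set of points $x$. For every linear form $\lambda$ and every $1\le\rho\le R$, some derivation satisfies
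$$\delta_xf=\big(\lambda(w-w(x))\big)^\rho+O(\rho+1).$$

**Proposition 2 (Matching).** There is a computable integer $R=R(N,S)$ with the following property. If $f$ is built from $w_1,\dots,w_p$ with size at most $S$ and is $R$-sensitive to $w$, then $\ker Dw_j\subset\ker Dw$ on a nonempty open set, for some $j\ge1$.

The proof, in Appendix B, constructs a differential operator that annihilates every term $c_lH_l(w_{j_l})$ but detects a power of $\lambda(w-w(x))$.

### 4.2 Proof outline for Theorem 1

A suitable directional derivative of the log-density is sensitive to $u_i$, by genericity. Computing the same derivative from the competitor shows what it is built from. Proposition 2 then matches each $E_i$ with some $E'_j$. The $E_i$ are distinct, so every layer of the competitor is used. To recover the order, we apply the proposition again, this time to the conditioning variables themselves.

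### 4.3 Proof outline for Theorem 2

The transition map $\eta_k=h'_k\circ h_k^{-1}$ respects both $A_k$ and the sum of the next $b-1$ active subspaces. It therefore splits into two factors, and both are affine if $\eta_{k-1}$ is. This induction stops $b-1$ layers before the output. It leaves a triangular ambiguity, which we remove using the latent density.

## 5 Related work and discussions

### 5.1 Representation power of coupling networks

The universality theorem of [3] has been followed by results on approximating derivatives [6, 7, 8] and on distributional approximation [9, 10]. For linear targets, exact depth is studied in [9, 11]. These works concern the existence and size of representations. They do not determine which nonlinear networks are equivalent.

In complex analysis, single-coordinate affine coupling layers are called overshears. Andersén and Lempert [12] showed that these generate a dense proper subgroup of the automorphism group of $\mathbb C^d$. Theorem 3(ii) is a smooth counterpart of the properness statement that also allows any number of extra variables.

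### 5.2 Identifiability

Nonlinear ICA can be made identifiable with auxiliary variables [13], and coupling networks have been used in that setting [14]. Without such variables, one restricts the maps, for instance to conformal [15], triangular [16] or piecewise affine [17] ones. The last of these classes is also universal. The results of [17] identify latent variables up to an affine map among piecewise affine competitors, and do not recover hidden layers.

The closest results come from causal discovery. Additive noise models [18, 19] and affine autoregressive or location-scale models [20, 21] are identifiable outside exceptional cases, which are found by differentiating the log-density. In these models each coordinate is updated once. Theorems 1 and 2 allow any number of updates, with unknown linear mixing between them. Recovery of deep networks from their input-output map goes back to Fefferman [22]; see also [23]. There the activation is fixed and each competitor has finitely many parameters.

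Our elimination procedure is Abel's method for functional equations, familiar in web geometry [24]. Its use to constrain densities is in the spirit of [18]. Detecting algebraic independence by derivations is classical [5].

### 5.3 The role of the assumptions

*The bound on the competitor's depth is needed.* Let $d\ge3$ and $m=1$. Rotating $(z_1,z_2)$ by the angle $\theta=\arctan z_3$ preserves the Gaussian density. This map is a product of three shears with coefficients $-\tan(\theta/2)$, $\sin\theta$ and $-\tan(\theta/2)$. Appending them changes the latent variables nonlinearly and leaves the density unchanged.

*The affine form of the layers is needed.* With arbitrary monotone single-coordinate layers, the triangular construction [4] represents any sufficiently regular positive density with $d$ layers, in every linear coordinate system.

*Limitations.* The value of $r(d,n)$ given by the proof, and hence the width in Proposition 1, is far beyond practical sizes. ReLU conditioners and RealNVP with unequal halves are not covered. The theorems concern exact equality and give no sample complexity bound.

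## 6 Conclusion

The restricted form of an affine coupling layer costs nothing in $L^p$ approximation, but it leaves a detectable trace in the density. For generic cyclic networks, that trace determines the depth, the hidden states and the latent sources. It remains open whether a small width suffices, and how stable the recovery is.

## Appendix A. Proof of Proposition 1: Generic models are typical

Fix $x\in\mathbb Q^d$. Let $J$ be the vector of all derivatives of orders $0,\dots,r$ of the conditioners at the points $u_k(x)$. In the free case, include those of the $F_j$ at $g_j(x)$ as a final layer.

Failure of genericity at $x$ gives a nontrivial polynomial relation among the entries of $J$ of positive order. After clearing denominators, its coefficients are integer polynomials in the generators of $K_x$. The resulting expression is a real-analytic function of $J$. It is not identically zero, as one sees by fixing the entries of order zero and varying the rest. There are countably many such expressions and countably many $x$. It therefore suffices to treat the zero set of one nonzero analytic function $Q(J)$.

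The part of $J$ belonging to layer $k$ depends only on layers $1,\dots,k$. Hence the differential of $J$ with respect to the parameters of the layers is block triangular.

(i) Add polynomials of degree at most $r$ to all the functions. The differential of $J$ with respect to their coefficients is surjective, since its diagonal blocks are. So the closed set $\{Q(J)=0\}$ has empty interior.

(ii) Let $\varsigma$ be the activation. Choose $c$ at which its derivatives of orders $0,\dots,r$ are all nonzero. At a given point $u^0$, the function $u\mapsto\varsigma(a\cdot(u-u^0)+c)$ has derivatives $\varsigma^{(|\alpha|)}(c)\,a^\alpha$. Monomials are linearly independent, so these jets span the space of $r$-jets as $a$ varies. At most $\binom{d+r}{d}$ neurons are needed to span it, and their output weights then map onto it.

Choosing such neurons successively in each layer gives weights at which the differential of $J$ is surjective. Thus $Q(J)$ is a nonzero analytic function of the weights, and its zero set is null. ∎

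## Appendix B. Proof of Proposition 2: Eliminating unknown functions

Suppose the conclusion fails. Then each closed set $\{\ker Dw_j\subset\ker Dw\}$ has empty interior, and for $j=0$ it is empty. Choose a point outside all of them.

A real vector space is not a finite union of proper subspaces. So there is a linear form $\lambda$ such that, at this point, the differential of $\phi=\lambda\circ w$ is nonzero on every $\ker Dw_j$. On a neighborhood, choose vector fields $Z_0,\dots,Z_p$ with
$$Z_jw_j=0,\qquad Z_j\phi=1.$$

We construct an operator $P$ that annihilates $c_lH(w_{j_l})$ for all $l$ and all $H$. It will be a product of factors $Z_j-\beta$ with smooth $\beta$. Start with $P=Z_0$, and treat the distinct indices among $j_1,\dots,j_S$ in turn.

Suppose $P$ has $\rho$ factors and $j$ is the next index. By the chain rule, $P$ sends the terms of index $j$ to at most $S\binom{\rho+N}{N}$ terms $c\,(\partial^\alpha H)(w_j)$, whose coefficients $c$ do not depend on $H$. Since $Z_jw_j=0$, we have
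$$(Z_j-\beta)\big(c\,\tilde H(w_j)\big)=(Z_jc-\beta c)\,\tilde H(w_j)$$
for every $\tilde H$.

Take one of these terms and shrink the open set so that its coefficient $c$ is identically zero or nowhere zero. In the second case, compose $P$ on the left with $Z_j-(Z_jc)/c$. This removes the term and does not increase the number of terms of index $j$. Repeat until none remains. Terms annihilated earlier stay annihilated.

The final operator has $\rho$ factors with $1\le\rho\le R:=\rho_S$, where
$$\rho_0=1,\qquad \rho_{\nu+1}=\rho_\nu+S\binom{\rho_\nu+N}{N}.$$
The identities above also hold for formal $H$. Hence $P\,\delta_xf=0$ for every $\delta$ and every $x$ in the final open set.

By sensitivity, there are such $x$ and $\delta$ with $\delta_xf=(\phi-\phi(x))^\rho+O(\rho+1)$. Since $Z_j\phi=1$, the constant term of $P\,\delta_xf$ is $\rho!$. This is a contradiction. ∎

The following rules supply the first hypothesis of Proposition 2.

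**Lemma 1.** Constants and coordinate functions are built from the empty list. The functions built from a given list are closed under sums, products, division by nowhere-zero members, and partial differentiation. If the components of a submersion $w$ are built from a list, then any $H\circ w$ is built from that list together with $w$. In each operation, the new size is bounded in terms of $N$ and the old sizes.

*Proof.* For a constant or a coordinate, $\delta_xf$ is constant. The algebraic operations follow from the product rule. Differentiation commutes with $\delta_x$ and turns each term $c\,H(w_j)$ into at most $N+1$ terms of the same index. The statement on compositions is (1). ∎

In particular, for every network, the components of $h_k$ are built from $u_1,\dots,u_k$, and those of $u_k$ from $u_1,\dots,u_{k-1}$.

**The choice of $r$.** In each application of Proposition 2 below, the function is obtained by a number of these operations that is bounded in terms of $n$ and the ambient dimension. Let $R$ be the largest resulting value of $R(N,S)$, and take $r=R+1$. From now on, "sensitive" means "$R$-sensitive". To "shrink" an open set means to replace it by a nonempty open subset.

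## Appendix C. Proof of Theorem 1: Depth and conditioning variables

### C.1 Consequences of genericity

Write $\ell_i=\sum_jF_j(g_j)+\sum_{k>i}\mathbf 1^\top s_k(u_k)$.

**Lemma 2 (Varying one layer).** Let $x$ be a generic point, $e\in A_i$, and $V=(Dh_i)^{-1}e$. Let $\psi=\big(\lambda(u_i-u_i(x))\big)^\rho$, where $\lambda$ is linear and $1\le\rho\le r$. There is a derivation vanishing on $K_x$ such that, modulo $O(r+1)$,
$$\delta_xh_k\equiv0\quad(k<i),\qquad \delta_xh_k\equiv\psi\,Vh_k\quad(k\ge i),\qquad \delta_x\ell\equiv\psi\,V\ell_i .$$

*Proof.* Write $DL_i\,e=(0,\bar e)$. By Fact 1, we can make $\delta$ vanish on $K_x$ and on all the derivatives listed in Definition 2, except those of $t_i$ of order $\rho$. All hidden states at $x$ have coordinates in $K_x$, so the second term of $\dot H$ in (1) vanishes. We prescribe the remaining values so that $\dot t_i(u_i)\equiv\psi\bar e$.

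The dotted series of every $s_k$, $e^{s_k}$ and $F_j$, and of every other $t_k$, is $O(r+1)$. Thus (1) gives $\delta_xh_k\equiv0$ for $k<i$, and $\delta_xh_i\equiv\psi e$. Applying (1) to the later layers and to $\ell$ gives the rest. ∎

**Lemma 3 (Nondegeneracy).** The following hold at a generic point $x$.

(a) Let $i<k$. If the network is reduced, then $E_i\ne E_k$. If it is separated, then $E_i\cap E_k=0$.

(b) Let $e=(DL_i)^{-1}(0,\bar e_1)$, where $\bar e_1$ is the first basis vector of $\mathbb R^m$. Then $\partial_e^2(\ell_i\circ h_i^{-1})\neq0$ at $h_i(x)$.

*Proof.* Each assertion says that one of finitely many polynomials in the listed derivatives, with coefficients in $K_x$, is nonzero. By algebraic independence, it suffices to find one assignment of real numbers to these derivatives for which the assertion holds.

(a) We must compare $D\Phi_{k-1}\cdots D\Phi_{i+1}A_i$ with $A_k$. The matrix $D\Phi_j$ is invertible and induces the identity modulo $A_j$. Changing $Dt_j$ adds to it an arbitrary linear map $\mathbb R^d\to A_j$ that vanishes on $A_j$.

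Let $T$ be an $m$-dimensional subspace. If $T\ne A_j$, choose $\beta\in T\setminus A_j$. We can send $\beta$ to any point of $\beta+A_j$, and this coset is not contained in $A_{j+1}$. So we can arrange $D\Phi_jT\ne A_{j+1}$.

If $T\cap A_j=0$, then $D\Phi_jT$ can be any complement of $A_j$ in the $2m$-dimensional space $T+A_j$. A general complement meets $A_{j+1}$ trivially.

Starting from $T=A_i$ and $j=i+1$, induction gives both assertions.

(b) Assign zero to all derivatives of the conditioners. In the free case, assign $-1$ to the second derivatives of the $F_j$. The expression becomes $-\|Me\|^2$ for an invertible matrix $M$. ∎

### C.2 Matching the layers

Start with an arbitrary nonempty open subset of $U$.

*Step 1: Every layer is matched.* Fix $i$ and take $e$ as in Lemma 3(b). Let $Y=(Dh_{i-1})^{-1}e$ and $f=Y\ell$. The vector field $Y$ lies in $E_i$. It is a positive multiple of $V=(Dh_i)^{-1}e$, because the layer rescales each active axis.

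For the derivation in Lemma 2, we have $\delta_xY=O(r)$ and $Y\psi=0$. Therefore
$$\delta_xf=\psi\cdot YV\ell_i+O(r).$$
By Lemma 3(b), $YV\ell_i(x)\ne0$. A real multiple of a derivation is a derivation, and $R=r-1$. Hence $f$ is sensitive to $u_i$.

We also have $f=Y\ell'$. Shrink so that each $Yg'_j$ is identically zero or nowhere zero. The terms $F'_j(g'_j)$ of the first kind do not contribute to $f$. By Lemma 1, $f$ is built from

- $u_1,\dots,u_{i-1}$,
- $u'_1,\dots,u'_{n'}$, and
- those $g'_j$ with $Yg'_j\ne0$.

By Proposition 2, after shrinking, $E_i$ contains the kernel of the differential of one of these maps. Lemma 3(a) excludes the first group. For the third group, the kernel is a hyperplane, so it would equal $E_i$ and contain $Y$. This is also excluded. Thus $E'_j\subset E_i$ for some $j$, and the two spaces are equal because both have dimension $m$.

Do this for each $i$ in turn. We obtain an open set on which $E_i=E'_{\nu(i)}$ for all $i$. By Lemma 3(a), $\nu$ is injective. Hence $n'=n$ and $\nu$ is a permutation.

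*Step 2: The order is preserved.* Let $i<k$. The submersions $u_k$ and $u'_{\nu(k)}$ have the same kernels. After shrinking, $u_k$ is therefore a smooth function of $u'_{\nu(k)}$. By Lemma 1, its components are built from $u'_1,\dots,u'_{\nu(k)}$.

Since $E_i\ne E_k$ at generic points, we can choose $e\in A_i$ and a component $f$ of $u_k$ such that, after shrinking, the derivative of $f$ along $(Dh_i)^{-1}e$ is nowhere zero. By Lemma 2, $f$ is sensitive to $u_i$.

Proposition 2 gives $E_i=E'_j$ on a smaller open set, for some $j\le\nu(k)$. Since $E'_j=E_{\nu^{-1}(j)}$, Lemma 3(a) forces $j=\nu(i)$. So $\nu$ is increasing, and hence is the identity.

We have shown that $E_k=E'_k$ for all $k$ on a dense subset of $U$. By continuity, this holds on $U$. ∎

## Appendix D. Proof of Theorem 2: Identifiability

Put $\eta_k=h'_k\circ h_k^{-1}$ on $h_k(U)$. It suffices to prove the conclusions after shrinking an arbitrary nonempty open subset of $U$. Indeed, the second derivatives of $\eta_k$ then vanish on a dense set, so $\eta_k$ is affine on the connected set $h_k(U)$. The affine relation between $g$ and $g'$ extends to $U$ in the same way. We therefore argue locally.

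### D.1 All but the last layers

For $i\le j$, write $A_{[i,j]}=A_i+\dots+A_j$. The layers $\Phi_i,\dots,\Phi_j$ induce the identity modulo this subspace. So $h_k \bmod A_{[i,j]}$ is the same map for all $k$ with $i-1\le k\le j$. For these $k$,
$$(Dh_k)^{-1}A_{[i,j]}=E_i+\dots+E_j .$$
This follows by induction on $j$, evaluating the left side at $k=j-1$.

The same statements hold for the competitor. Theorem 1 therefore gives the following.

> **(∗)** For $i-1\le k\le j$, we have $D\eta_k\,A_{[i,j]}=A'_{[i,j]}$. All these $\eta_k$ induce the same local map from $\mathbb R^d/A_{[i,j]}$ to $\mathbb R^d/A'_{[i,j]}$.

In particular, the competitor is cyclic.

Let $q=\max(0,n-b+1)$. We show by induction that $\eta_k$ is affine for $k\le q$, starting from $\eta_0=\mathrm{Id}$. We have $\mathbb R^d=A_k\oplus A_{[k+1,k+b-1]}$, and likewise for the competitor. By (∗), $\eta_k$ respects these decompositions, so it is locally a product of two maps.

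The second factor is the map induced modulo $A_k$. It is also induced by $\eta_{k-1}$, so it is affine. The first factor is given by restricting $\eta_k=\Phi'_k\circ\eta_{k-1}\circ\Phi_k^{-1}$ to a coset of $A_k$. Each of these three maps is affine on the relevant coset. Thus $\eta_k$ is affine.

It remains only to prove that $\eta_n$ is affine. To see this, let $q<k<n$. By (∗), $\eta_k$ is then affine both modulo $A'_{[q+1,k]}$ and modulo $A'_{[k+1,n]}$. These subspaces meet trivially, so $\eta_k$ is affine.

### D.2 The remaining ambiguity is triangular

Let $q<k\le n$. The restriction $C_k=D\eta_{k-1}|_{A_k}:A_k\to A'_k$ is constant. For $k=q+1$ this is clear. For larger $k$, the map $\eta_{k-1}$ induces the same affine map as $\eta_q$ modulo $A_{[q+1,k-1]}$, and $A'_k$ injects into the target quotient.

In the active coordinates of the two layers, it follows that
$$D\eta_k|_{A_k}=\Lambda'_kC_k\Lambda_k^{-1},\qquad \Lambda_k=\operatorname{diag}e^{s_k(u_k)},\quad \Lambda'_k=\operatorname{diag}e^{s'_k(u'_k)}. \tag{2}$$
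This matrix is constant along cosets of $A_k$, since $E_k=E'_k$.

Now use the output coordinates $z=g(x)$ and $z'=g'(x)$. Set
$$B_q=\mathbb R^d,\qquad B_k=DL_{n+1}\,A_{[k,n]}\quad(q<k\le n),\qquad B_{n+1}=0.$$
Let $z^{(k)}$ be the orthogonal projection of $z$ onto $B_k\cap B_{k+1}^\perp$. Define the primed objects in the same way.

By (∗), $\eta_n$ and $\eta_k$ induce the same map modulo $A_{[k+1,n]}$. Hence
$$z'^{(k)}=M_kz^{(k)}+\tau_k\qquad(q\le k\le n), \tag{3}$$
where $M_k$ and $\tau_k$ depend only on $z\bmod B_k$. In particular, $M_q$ and $\tau_q$ are constant. For $k>q$, the map $M_k$ equals (2) up to fixed linear identifications.

### D.3 Gaussian latent variables

Agreement of the Gaussian models means that
$$\|z'\|^2-\|z\|^2=2\sum_{k=q}^n\log|\det M_k|+\text{const}.$$
Compare the two sides as polynomials in $z^{(n)}$. The quadratic terms show that $M_n$ is an isometry, and the linear terms then give $\tau_n=0$. So the terms of index $n$ cancel. Repeating the argument shows that every $M_k$ is an isometry and every $\tau_k$ is zero.

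It remains to show that $M_k$ is constant for $k>q$. We drop the index $k$. By (2), there are fixed positive definite matrices $\Sigma,\Sigma'$ such that, with $\Gamma=C^{-1}$,
$$\Omega(\Lambda):=\Gamma^\top\Lambda\Sigma\Lambda\Gamma=\Lambda'\Sigma'\Lambda'. \tag{4}$$
For $\alpha\ne\beta$, this gives
$$\Omega_{\alpha\beta}^2=\kappa_{\alpha\beta}\,\Omega_{\alpha\alpha}\Omega_{\beta\beta},\qquad \kappa_{\alpha\beta}=\frac{(\Sigma'_{\alpha\beta})^2}{\Sigma'_{\alpha\alpha}\Sigma'_{\beta\beta}}<1. \tag{5}$$

Since $m\le d-m$, the map $s_k\circ u_k$ is a submersion at generic points. So $\Lambda$ covers an open set of diagonal matrices, and the polynomial identity (5) holds for all diagonal $\Lambda$. Take the matrix whose only nonzero entry is a $1$ in position $(\gamma,\gamma)$. Then (5) becomes
$$(1-\kappa_{\alpha\beta})\,\Sigma_{\gamma\gamma}^2\,\Gamma_{\gamma\alpha}^2\Gamma_{\gamma\beta}^2=0 .$$

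Thus the invertible matrix $\Gamma$ has exactly one nonzero entry in each row and each column. If $\Gamma_{\gamma\alpha}\ne0$, the $(\alpha,\alpha)$ entry of (4) shows that $\Lambda'_{\alpha\alpha}/\Lambda_{\gamma\gamma}$ is constant. Hence $\Lambda'C\Lambda^{-1}$ is constant.

By (3), $z'=Oz$ for a constant orthogonal matrix $O$. This proves (A).

### D.4 Unknown independent latent variables

Regard all functions as functions of $z$. Agreement of the models means that
$$f(z):=\sum_jF_j(z_j)=\sum_lF'_l(z'_l)+\log\Big|\det\frac{\partial z'}{\partial z}\Big|+\text{const}. \tag{6}$$
The function $f$ is sensitive to each coordinate $z_j$. Indeed, at $z=g(x)$ with $x$ generic, Fact 1 lets us vary one derivative of $F_j$ while fixing $K_x$ and all other listed derivatives.

We prove the following by downward induction, for $k=n+1,\dots,q+1$.

> **(H$_k$)** After shrinking, every coordinate $z_j$ that does not vanish on $B_k$ is an affine function of $z'$.

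The statement (H$_{n+1}$) is empty. Assume (H$_{k+1}$), where $q\le k\le n$.

The coordinates covered by (H$_{k+1}$), together with $z'\bmod B'_{k+1}$, are affine functions of $z'$. Their differentials span the cotangent space, because $z'\bmod B'_{k+1}$ is a locally invertible function of $z\bmod B_{k+1}$. So $z'$ is an affine function of these quantities. Substituting (3), we obtain
$$z'=M(w)z+\tau(w),\qquad w=z\bmod B_k. \tag{7}$$

Suppose $k>q$. The map $z\mapsto z'$ sends cosets of $B_k$ to cosets of $B'_k$. Its Jacobian determinant is the product of the determinant along $B_k$ and the determinant on the quotient, and both depend only on $w$. By (6), (7) and Lemma 1, $f$ is built from $w,z'_1,\dots,z'_d$, with size bounded in terms of $d$.

Let $z_j$ be nonzero on $B_k=\ker Dw$. Proposition 2 then gives $\ker dz'_l=\ker dz_j$ for some $l$, after shrinking. Hence $z'_l=\phi(z_j)$ locally, for a local diffeomorphism $\phi$. Take a line parallel to $B_k$ along which $z_j$ varies. By (7), $z'_l$ is affine on this line, so $\phi$ is affine. This proves (H$_k$).

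Finally, (7) with $k=q$ says that $z'$ is affine in $z$. Then (6) shows that $f$ is built from $z'_1,\dots,z'_d$ alone. By Proposition 2, each $dz_j$ is proportional to some $dz'_l$. This proves (B). ∎

## Appendix E. Proof of Theorem 3: Padding

Let $G$ carry a diffeomorphism $g$. Let $u'_j$ be its conditioning variables and $E'_j=\ker Du'_j$. Shrink so that each $\pi E'_j$ has constant dimension, and call the layer $j$ *visible* if $\pi E'_j\ne0$.

Expand $\delta_{(x,y)}G$ by (1). The affine maps contribute terms of index $0$. The $j$-th coupling layer contributes a sum of terms $H(u'_j)\,DG\,Z$, where the $Z$ are fixed vector fields in $E'_j$. This is because varying its conditioners moves only its active coordinates.

Since $\pi\,DG\,Z=Dg\,\pi Z$, the contributions of the invisible layers vanish after applying $\pi$. So the components of $g\circ\pi$ are built from the conditioning variables of the visible layers alone. The size is bounded in terms of $N$ and the depth of $G$.

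(i) Suppose $G$ has depth less than $n$. By Lemma 2 and the invertibility of $Dg$, for each $i$ some component of $g\circ\pi$ is sensitive to $u_i\circ\pi$, after shrinking. Applying Proposition 2 for each $i$ in turn gives an open set and visible layers $\nu(i)$ with
$$0\ne\pi E'_{\nu(i)}\subset E_i .$$
At generic points the $E_i$ meet pairwise trivially, by Lemma 3(a). Thus $\nu$ is injective, which contradicts the bound on the depth.

(ii) Consider the diffeomorphisms $g$ for which, at every rational point, all Taylor coefficients of $g_1$ are algebraically independent over $\mathbb Q$. They form a residual set, because the nonvanishing of one nonzero polynomial at one point is an open and dense condition.

For such $g$, Fact 1 shows that $g_1\circ\pi$ is $R$-sensitive to $\pi$ for every $R$. If a network carried $g$, Proposition 2 would give a visible layer with $E'_j\subset\ker\pi$ on an open set. This contradicts visibility. ∎
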